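\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\sgn}{sgn}

\title{Exact power indices for plurality voting from one integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ensemble of $n$ classifiers that votes by plurality over $\ell$ labels,
breaking ties at random, defines a cooperative game.
Sarpe, Georgakopoulos and Gionis proved that its Banzhaf and Shapley values
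can be computed exactly: in linear time for two labels, and in general in time
$\bigO(n\ell^2)$ and $\bigO(n^3\ell)$ per vote profile, respectively.
Their multiclass proof classifies marginal gains, counts coalitions with
generating functions, and extracts the coefficients by dynamic programming.
We give a short, self-contained proof that needs none of these steps.
We write the value of a coalition as an integral of products with one factor per label.
Taking expectations gives one formula that covers both indices,
for correct and incorrect classifiers alike, and its integrand can be evaluated
in linear time.
The multiclass bounds improve to $\bigO(n\ell)$ and $\bigO(n^2\ell)$.
\end{abstract}

\section{Introduction}

A \emph{plurality-voting ensemble} asks each of its base classifiers for a label
and returns a label with the largest number of votes, chosen uniformly when there are several.
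To measure what one classifier adds, one can view the classifiers as players,
score each sub-ensemble by its expected accuracy, and compute a \emph{power index}
such as the Banzhaf value~\cite{Banzhaf} or the Shapley value~\cite{Shapley}.

Both indices are sums over exponentially many sub-ensembles.
Sarpe, Georgakopoulos and Gionis~\cite{SGG} showed that for this game they can nevertheless
be computed exactly and quickly.
Consider $n$ classifiers, $\ell$ labels, and a test set $\D$ whose set of distinct vote profiles is $U$.
Their main results \cite[Theorems~3.4 and~3.5]{SGG} are the bounds
$\bigO(|\D|n)$ for both indices when $\ell=2$, and in general
$\bigO(|U|n\ell^2+|\D|n)$ for the Banzhaf values and
$\bigO(|U|n^3\ell+|\D|n)$ for the Shapley values.
The multiclass proof begins with a case analysis of how one vote can create, enlarge or break a tie.
It then derives four counting formulas, one for each index and for correct and incorrect classifiers.
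For the Shapley values it also needs a dynamic program that multiplies and divides bivariate polynomials.

We prove both theorems by a shorter route, in the same model of computation.
The argument also saves a factor $\ell$ per profile for the Banzhaf values,
and a factor $n$ for the Shapley values.

The idea is to factor the value of a coalition \emph{before} taking marginal gains.
Once the number of correct votes is fixed, the labels interact only through the share $1/k$
paid in a $k$-way tie.
The identity
\[
  \frac1k=\int_0^1 t^{k-1}\,dt
\]
replaces this share by one factor $t$ for each tied incorrect label.
In a random coalition the labels have independent vote counts, so the expectation factors as well,
and adding a classifier changes just one factor.
The result is a polynomial of low degree, which we integrate exactly from its values on a grid.

\section{Related work}\label{sec:related}

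The game and the two theorems are due to Sarpe et al.~\cite{SGG}, and we know of no other proof.
Up to a change of variable and a normalization, the products below are their generating functions
(see Appendix~\ref{app:recover}). We evaluate these products and never expand them.
We also keep three of their devices: caching vote profiles, dividing out the factor of one label,
and using the fact that few labels can reach a high vote count \cite[Appendix~H]{SGG}.
Our binary proof is their count of pivotal coalitions, indexed by size so that its cases merge.

The other ingredients are known as well.
Owen~\cite{Owen72,Owen75} expressed both indices through coalitions that contain each player
independently with probability~$p$.
Imber and Kimelfeld \cite[Theorem~2]{IK} computed the probability that a candidate wins a plurality
election under independent attendance, by conditioning on the score of that candidate and multiplying
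over the others. They count every tied candidate as a winner and do not compute power indices.
The integral over $t$ amounts to the standard practice of breaking ties with independent uniform noise,
and our factor for an incorrect label is the distributional transform~\cite{Ruschendorf}
of a binomial variable.

Shapley values have been obtained from polynomial evaluations by interpolation~\cite{VLSS,Yu}.
Closest to our last step, Mohammadi et al.~\cite{Quadra} apply quadrature to Owen's integral
for games that factor over the \emph{players}, sharing one product among all players at each node.
Our contribution is to combine these ideas for plurality voting with random tie-breaking,
where the factorization is over the \emph{labels}.
Every fact we use is proved below.

\section{Preliminaries}\label{sec:prelim}

We identify the classifiers with $[n]=\{1,\dots,n\}$, and write $S+i$ for $S\cup\{i\}$
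and $S-i$ for $S\setminus\{i\}$.

\begin{definition}\label{def:indices}
For a game $v:2^{[n]}\to\mathbb{R}$ and weights $w_0,\dots,w_{n-1}$, let
\[
  \psi_i=\sum_{S\subseteq[n]-i} w_{|S|}\,\bigl(v(S+i)-v(S)\bigr).
\]
The weights $w_s=2^{1-n}$ give the \emph{Banzhaf value} $\beta_i$,
and the weights $w_s=s!\,(n-1-s)!/n!$ give the \emph{Shapley value} $\phi_i$.
\end{definition}

Fix a test point, and number the labels $1,\dots,\ell$ so that label $1$ is the correct one.
Let $X_j(S)$ be the number of members of $S$ that vote for label $j$,
and let $\M(S)$ be the set of labels that maximize $X_j(S)$.
The game of the test point is
\[
  v(S)=\begin{cases}
    1/|\M(S)|, & \text{if } S\neq\emptyset \text{ and } 1\in\M(S),\\
    0, & \text{otherwise.}
  \end{cases}
\]
The game $G_\D$ of a non-empty test set $\D$ is the average of the games of its points.
Since $\psi_i$ is linear in $v$, the indices of $G_\D$ are the averages of the indices of these games.
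As in~\cite{SGG}, reading one prediction and performing one arithmetic operation each take constant time.

\para{Binary classification.}
The first result is \cite[Theorem~3.4]{SGG}, with the memory bound of \cite[Theorem~4.3]{SGG}.

\begin{theorem}\label{thm:binary}
If $\ell=2$, the Banzhaf and Shapley values of all classifiers in $G_\D$
can be computed exactly in time $\bigO(|\D|n)$ and memory $\bigO(n)$.
\end{theorem}

\para{Multiclass classification.}
Let $n_j=X_j([n])$.
The \emph{vote profile} of a test point is $(n_1,\dots,n_\ell)$ with $n_2,\dots,n_\ell$ sorted,
and $U$ is the set of profiles that occur in $\D$.
The second result implies \cite[Theorem~3.5]{SGG},
as well as the memory bound $\bigO(\ell(n+|U|))$ of \cite[Theorems~4.7 and~4.9]{SGG}.

\begin{theorem}\label{thm:multi}
For every $\ell\ge2$, the Banzhaf values of all classifiers in $G_\D$ can be computed exactly in time
$\bigO(|U|n\ell+|\D|n)$, and the Shapley values in time $\bigO(|U|n^2\ell+|\D|n)$.
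Both computations use memory $\bigO(n+\ell|U|)$.
\end{theorem}

\section{Methods}\label{sec:methods}

In this section we work with the game of one test point.
The proofs are in Appendix~\ref{app:proofs}.

\subsection{Binary classification}\label{sec:binary}

\para{Intuition.}
A vote matters only if its side is level or one vote behind.
The parity of the size of the coalition decides which of the two is possible,
so each size contributes a single term.

\begin{lemma}\label{lem:binary}
Let $\ell=2$. Let $a$ be the number of classifiers that vote as $i$ does, including $i$.
Put $\sigma=1$ if $i$ is correct and $\sigma=-1$ otherwise. Then
\begin{equation}\label{eq:binary}
  \psi_i=w_0\,\ind[\sigma=1]+\frac{\sigma}{2}\sum_{s=1}^{n-1}
  w_s\binom{a-1}{\lfloor s/2\rfloor}\binom{n-a}{\lceil s/2\rceil}.
\end{equation}
\end{lemma}

Evaluating this sum once for each side gives Theorem~\ref{thm:binary}.

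\subsection{Multiclass classification}\label{sec:multi}

\para{Intuition.}
Suppose that the correct label has $h\ge1$ votes.
Give each incorrect label the factor $1$, $t$ or $0$, according to whether it has fewer than $h$,
exactly $h$, or more than $h$ votes.
The product of these factors integrates to the value of the coalition.

\subsubsection{One formula for both indices}

For an integer $d$, and with the dependence on $t$ left implicit, put
\[
  \chi_1(d)=\ind[d=0],\qquad
  \chi_k(d)=\ind[d<0]+t\,\ind[d=0]\quad(k\ge2).
\]

\begin{lemma}\label{lem:product}
For every $S\subseteq[n]$,
\[
  v(S)=\int_0^1\sum_{h=1}^{n_1}\prod_{k=1}^{\ell}\chi_k\bigl(X_k(S)-h\bigr)\,dt .
\]
\end{lemma}

For $B\sim\Bin(m,p)$, let $F_k(m,h)=\E\,\chi_k(B-h)$. Explicitly,
\[
  F_1(m,h)=\Pr[B=h],\qquad
  F_k(m,h)=\Pr[B<h]+t\Pr[B=h]\quad(k\ge2).
\]
These are polynomials in $p$ and $t$. For each label $j$ with $n_j\ge1$, define
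\begin{equation}\label{eq:integrand}
  I_j(p,t)=\sum_{h=1}^{n_1}\bigl(F_j(n_j-1,h-1)-F_j(n_j-1,h)\bigr)\prod_{k\neq j}F_k(n_k,h).
\end{equation}

\begin{theorem}\label{thm:formula}
If classifier $i$ votes for label $j$, then
\[
  \beta_i=\int_0^1 I_j(\tfrac12,t)\,dt
  \qquad\text{and}\qquad
  \phi_i=\int_0^1\!\!\int_0^1 I_j(p,t)\,dt\,dp .
\]
\end{theorem}

For example, the profile $(2,1,1)$ has
\[
  I_1=(1-2p)(1-p+tp)^2+p,\qquad I_2=I_3=2p(1-p)(t-1)(1-p+tp).
\]
Hence $(\beta_i,\phi_i)$ is $(\frac12,\frac{11}{18})$ for the two correct classifiers and
$(-\frac16,-\frac19)$ for the two incorrect ones.
The Shapley values sum to $v([4])=1$, as they must.

\subsubsection{Computation of the integrals}

An incorrect label with fewer than $h$ votes in the whole ensemble contributes the factor $1$ at level $h$.
So only the pairs $(j,h)$ with $1\le h\le n_j$ require any work,
and there are $n$ such pairs however large $\ell$ is.

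\begin{lemma}\label{lem:evaluate}
Given the non-zero counts $n_j$ and numbers $p,t\in(0,1)$, all the values $I_j(p,t)$
can be computed together in time and memory $\bigO(n)$.
\end{lemma}

Each $I_j$ has degree less than $n$ in $p$ and less than $\ell$ in $t$.
Thus at most $\ell$ evaluations determine all Banzhaf values,
and at most $n\ell$ evaluations determine all Shapley values.
This gives Theorem~\ref{thm:multi}.

\section{Conclusions}

Writing the tie-breaking share as an integral makes the plurality game factor over the labels.
Both power indices then come from one integrand, and one linear-time routine evaluates it
for all classifiers.
It would be interesting to know whether the multiclass Shapley values of a profile can be computed
in time subquadratic in $n$, as they can for two labels.

\section*{Limitations}

\begin{itemize}
\item Like those of~\cite{SGG}, our bounds count arithmetic operations rather than bit operations.
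The algorithm uses only rational numbers.
We have not implemented it, and we make no claim about floating-point stability.
\item The savings we state are relative to the main theorems of~\cite{SGG}.
That paper also gives refinements that depend on the profile or use fast polynomial multiplication
(see in particular its Appendix~H).
They can be faster than our algorithm, and we do not reprove them.
\end{itemize}

\appendix

\section{Background}\label{app:background}

We use two textbook facts. The first is the beta integral
\begin{equation}\label{eq:beta}
  \int_0^1p^s(1-p)^{n-1-s}\,dp=\frac{s!\,(n-1-s)!}{n!}\qquad(0\le s<n),
\end{equation}
which follows by integrating by parts $s$ times. The second is interpolatory quadrature.

\begin{lemma}\label{lem:quadrature}
For $d\ge1$ one can compute, in time $\bigO(d^2)$ and memory $\bigO(d)$,
rational numbers $\omega_{d,1},\dots,\omega_{d,d}$ such that every polynomial $f$
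of degree less than $d$ satisfies
\[
  \int_0^1f(x)\,dx=\sum_{a=1}^d\omega_{d,a}\,f\Bigl(\frac{a}{d+1}\Bigr).
\]
\end{lemma}

\begin{proof}
Let $x_a=a/(d+1)$ and $L_a(x)=\prod_{b\neq a}(x-x_b)$.
By Lagrange interpolation $f=\sum_a f(x_a)L_a/L_a(x_a)$,
so we take $\omega_{d,a}=L_a(x_a)^{-1}\int_0^1L_a(x)\,dx$.
Expand $\prod_b(x-x_b)$ once, in time $\bigO(d^2)$.
For each $a$ in turn, divide by $x-x_a$ to get $L_a$, then integrate and evaluate it,
all in time $\bigO(d)$.
\end{proof}

\section{Proofs of main results}\label{app:proofs}

\subsection{Proofs of Section~\ref{sec:binary}}

\begin{proof}[Proof of Lemma~\ref{lem:binary}]
The empty coalition contributes $w_0v(\{i\})=w_0\ind[\sigma=1]$.
Let $S\subseteq[n]-i$ have size $s\ge1$, and let $d$ be the number of its members that agree with $i$
minus the number that disagree.
Then $v(S)=(1+\sigma\sgn d)/2$, and adding $i$ increases $d$ by one.
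So $v(S+i)-v(S)$ equals $\sigma/2$ if $d\in\{-1,0\}$, and $0$ otherwise.
Finally, $d\in\{-1,0\}$ says that $S$ consists of $\lfloor s/2\rfloor$ of the $a-1$ other classifiers
that agree with $i$, and $\lceil s/2\rceil$ of the $n-a$ that disagree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Compute $0!,\dots,n!$ and $2^{1-n}$ once. Each term of~\eqref{eq:binary} then takes constant time.
For each test point, count the votes, evaluate~\eqref{eq:binary} once for each non-empty side,
and add the results to the $n$ running totals. This takes time $\bigO(n)$.
At the end, divide by $|\D|$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:multi}}

\begin{proof}[Proof of Lemma~\ref{lem:product}]
If $X_1(S)=0$, which includes the case $S=\emptyset$, both sides are $0$.
Otherwise the factor $\chi_1$ leaves only the term $h=X_1(S)$.
If $1\notin\M(S)$, some label has more than $h$ votes and this term is $0$.
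If $1\in\M(S)$, the term is $t^{|\M(S)|-1}$, whose integral is $1/|\M(S)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:formula}]
Let $S$ contain each member of $[n]-i$ independently with probability $p$,
and put $g(p)=\E[v(S+i)-v(S)]$.
A given set of size $s$ has probability $p^s(1-p)^{n-1-s}$.
At $p=\frac12$ this is the Banzhaf weight, and by~\eqref{eq:beta} its integral is the Shapley weight.
Hence $\beta_i=g(\frac12)$ and $\phi_i=\int_0^1g(p)\,dp$.

The counts $X_k(S)$ depend on disjoint sets of classifiers, so they are independent,
with $X_j(S)\sim\Bin(n_j-1,p)$ and $X_k(S)\sim\Bin(n_k,p)$ for $k\neq j$.
Adding $i$ increases $X_j$ by one and leaves the other counts unchanged.
Apply Lemma~\ref{lem:product} to $S+i$ and to $S$, and take expectations factor by factor.
A factor $k\ne j$ gives $F_k(n_k,h)$ in both cases.
Factor $j$ gives $F_j(n_j-1,h-1)$ for $S+i$, and $F_j(n_j-1,h)$ for $S$.
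Subtracting, we get $g(p)=\int_0^1I_j(p,t)\,dt$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:evaluate}]
If $n_k<h\le n_1$, then $k\neq1$ and $F_k(n_k,h)=1$.
Likewise, if $1\le n_j<h\le n_1$, then $F_j(n_j-1,h-1)=F_j(n_j-1,h)=1$,
so term $h$ of~\eqref{eq:integrand} vanishes. Therefore
\[
  I_j(p,t)=\sum_{h=1}^{\min\{n_1,n_j\}}
  \frac{F_j(n_j-1,h-1)-F_j(n_j-1,h)}{F_j(n_j,h)}\;T_h,
  \qquad
  T_h=\prod_{k\,:\,n_k\ge h}F_k(n_k,h).
\]
Each denominator is at least $t\Pr[\Bin(n_j,p)=h]$, which is positive.

The probabilities $\Pr[\Bin(m,p)=h]$ start from $(1-p)^m$ at $h=0$,
and the step from $h-1$ to $h$ multiplies them by $\frac{(m-h+1)p}{h(1-p)}$.
So they and their partial sums can be tabulated in time $\bigO(m+1)$.
Doing this for $m=n_j$ and $m=n_j-1$, for each label with $n_j\ge1$,
gives all the required values of $F$ in time and memory $\bigO(\sum_jn_j)=\bigO(n)$.
There are at most $n$ pairs $(j,h)$ with $1\le h\le\min\{n_1,n_j\}$.
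One pass over these pairs computes all the products $T_h$, and a second computes all the sums $I_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
\textbf{One profile.}
If $n_1=0$, then $v=0$ and all indices are $0$.
Otherwise, fewer than $r=\min\{n,\ell\}$ incorrect labels receive a vote.
Only the factors of these labels in~\eqref{eq:integrand} involve $t$, each with degree at most one,
so $I_j$ has degree less than $r$ in $t$.
Since $F_k(m,h)$ has degree at most $m$ in $p$, the degree of $I_j$ in $p$ is less than $n$.
By Theorem~\ref{thm:formula} and Lemma~\ref{lem:quadrature}, every classifier $i$ that votes for $j$ has
\[
  \beta_i=\sum_{b=1}^{r}\omega_{r,b}\,I_j\Bigl(\frac12,\frac{b}{r+1}\Bigr),
  \qquad
  \phi_i=\sum_{a=1}^{n}\sum_{b=1}^{r}\omega_{n,a}\,\omega_{r,b}\,
         I_j\Bigl(\frac{a}{n+1},\frac{b}{r+1}\Bigr).
\]
By Lemma~\ref{lem:evaluate}, each grid point costs $\bigO(n)$ for all labels together.
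Including the quadrature weights, the Banzhaf values take time $\bigO(r^2+nr)=\bigO(n\ell)$
and the Shapley values take time $\bigO(n^2+n^2r)=\bigO(n^2\ell)$.
The memory is $\bigO(n)$.

\textbf{The test set.}
We do this once per profile and cache the results, at most $\ell$ numbers for each profile.
It remains to handle each test point in time $\bigO(n)$.
Count its votes in an array of length $\ell$, initialized once and afterwards cleared only where touched.
Its \emph{key} is $n_1$ followed by the other non-zero counts, ordered by counting sort.
Keep the keys in a trie with sorted lists of children; it has $\bigO(\ell|U|)$ nodes.
Finding or inserting the child for a count $m$ takes time $\bigO(m+1)$.
A key has at most $n+1$ entries, which sum to $n$, so a lookup takes time $\bigO(n)$.
Add to the running total of each classifier the value cached for the position of its label in the key.
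At the end, divide by $|\D|$.
\end{proof}

\section{Recovering the earlier formulas}\label{app:recover}

The proofs above are complete without this appendix.
Here we check that the explicit formulas of~\cite{SGG} also follow.
Terms that contain a zero binomial coefficient are omitted.

\para{Binary classification.}
Group the terms $s=2h-1$ and $s=2h$ of~\eqref{eq:binary}.
With the Shapley weights and $h\binom{a-1}{h}=(a-h)\binom{a-1}{h-1}$, this gives \cite[Theorem~4.2]{SGG}.
With the Banzhaf weights, the identities of Pascal and Vandermonde turn the sum of the binomial products into
$\sum_{h\ge1}\binom ah\binom{n-a}h=\binom na-1$.
Hence $\beta_i=2^{-n}\bigl(1+\sigma\binom na\bigr)$, which is \cite[Theorem~4.1]{SGG}.

\para{Multiclass classification.}
The generating function of~\cite{SGG} is
\[
  P_h(t,u)=\prod_{k=2}^{\ell}\Bigl(\sum_{q<h}\binom{n_k}{q}u^q+t\binom{n_k}{h}u^h\Bigr).
\]
At $u=p/(1-p)$, the factor of label $k$ equals $(1-p)^{-n_k}F_k(n_k,h)$.
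Let $P_h^{-j}$ be the same product without the factor of label $j$,
and let $b(h)=\Pr[\Bin(n_j-1,p)=h]$.
By Theorem~\ref{thm:formula}, we obtain $\psi_i\in\{\beta_i,\phi_i\}$ by integrating $I_j$ over $t$
and replacing each $p^s(1-p)^{n-1-s}$ by $w_s$.

For $j\ge2$, the difference in~\eqref{eq:integrand} is $-t\,b(h)-(1-t)\,b(h-1)$. This gives
\[
  \psi_i=-\sum_{h\ge1}\sum_{e,m\ge0}\frac{1}{e+2}\binom{n_1}{h}
  \left[\binom{n_j-1}{h}w_{m+2h}+\binom{n_j-1}{h-1}\frac{w_{m+2h-1}}{e+1}\right][t^eu^m]P_h^{-j}.
\]
For $j=1$, put $R_h(t)=\prod_{k\ge2}F_k(n_k,h)$. Since $R_{h+1}(0)=R_h(1)$ and $b(n_1)=0$,
\[
  I_1=(1-p)^{n-1}+\sum_{h=1}^{n_1}
  \Bigl(b(h)\bigl(R_h(1)-R_h(t)\bigr)+b(h-1)\bigl(R_h(t)-R_h(0)\bigr)\Bigr).
\]
This gives
\[
  \psi_i=w_0+\sum_{h,e\ge1}\sum_{m\ge0}\frac{1}{e+1}
  \left[e\binom{n_1-1}{h}w_{m+h}+\binom{n_1-1}{h-1}w_{m+h-1}\right][t^eu^m]P_h .
\]
With the Shapley weights, these two expressions for $\psi_i$ are \cite[Theorem~4.8]{SGG}.
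With the Banzhaf weights, summing over $m$ amounts to setting $u=1$,
and they become \cite[Theorem~4.6]{SGG}.

\end{document}
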